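# The Random Matrix Correction of the Wasserstein Distance Does Not Overshoot, Whatever the Data Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** The plug-in estimator of the squared Wasserstein distance between covariance matrices $C_1,C_2\in\mathbb R^{p\times p}$ is biased upwards, severely so when $p$ is comparable to the sample sizes $n_1,n_2$. Tiomoko and Couillet derived a correction for linear images of vectors with independent entries. This article asks what that correction does to other data. For arbitrary distributions with finite second moments and all $p,n_1,n_2$, the corrected estimate is at most the plug-in estimate, and its mean is at least the true value minus $600\,{\rm tr}(C_1+C_2)/\max\{n-p,8\sqrt n\}$, where $n=\min\{n_1,n_2\}$.

For general functionals $\frac1p\sum_i f(\lambda_i(C_1C_2))$, the corresponding asymptotic guarantee holds if and only if $-f'$ is operator monotone. A distribution-free upper confidence bound for the distance is given as an application.

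## I. Introduction

The closed form of the Wasserstein distance between Gaussians is routinely applied to covariance matrices of non-Gaussian data, notably in the Fréchet inception distance. Building on Mestre's contour integral method [2], Tiomoko and Couillet [1] obtained an estimator that is consistent when dimension and sample sizes grow together. It inverts the Marchenko–Pastur equation twice. That equation holds when quadratic forms of the data concentrate [3], [4], but it fails in general for something as simple as a mixture of two Gaussians [5]. One may then fear that the correction makes different covariances look closer than they are.

Later work does not answer this. Chen, Li, Tian and Zhu [6] give a sample-optimal estimator when one distribution is known, and Odunlami [7] gives an exactly unbiased estimator, both for Gaussian data. No estimator is unbiased for all distributions [8]. Extrapolation in the sample size [9] needs no model, but Section IV shows that it can overcorrect.

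Our main contribution is that the estimator of [1] errs on one side only, up to an explicit remainder, under no assumption beyond second moments. The bound covers singular covariances and $p>n_1,n_2$, both excluded in [1]. We also identify all the functions $f$ for which the general estimator of [1] behaves this way.

The closest precedents are converses to the Marchenko–Pastur theorem. Yaskov [4] exploits a Jensen gap in the resolvent identity for one isotropic sample, and Xie [10] uses concavity of expected log-determinants. The resolvent is not a suitable tool here, since by Theorem 3 its error can have either sign. We use the classical formula for expected minors of a sample covariance matrix [11], [12], together with a monotonicity property of products of two sample covariance matrices that appears to be new.

Section II sets the model, Section III states and proves the results, and Section IV gives examples and the confidence bound.

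## II. Model and Main Objective

**Assumption 1 (Sampling).** For $a\in\{1,2\}$, the columns $x_i^{(a)}$ of $X_a\in\mathbb R^{p\times n_a}$ are i.i.d. with finite second moment matrix $C_a$. The matrices $X_1$ and $X_2$ are independent.

Let $n=\min\{n_1,n_2\}$, $\hat C_a=X_aX_a^{\sf T}/n_a$ and $\lambda_i=\lambda_i(\hat C_1\hat C_2)$. The quantities to be estimated are
$$D(f)=\frac1p\sum_{i=1}^pf(\lambda_i(C_1C_2)),\qquad F=pD(\sqrt\cdot),\qquad D_W={\rm tr}(C_1+C_2)-2F .$$
Define
$$\hat k(t)=\sum_{i=1}^p\frac{\lambda_i}{\lambda_i+t},\qquad \Psi(u)=\Big(1-\frac u{n_1}\Big)\Big(1-\frac u{n_2}\Big),$$
and set $\kappa(z)=\hat k(-z)$, $w(z)=z/\Psi(\kappa(z))$. In the notation of [1], $w=\varphi_p/\psi_p$ and $n_2\psi_p=n_2-\kappa$. For $p<n$ and positive $\lambda_i$, the estimator of [1, Theorem 1] is thus
$$\hat D(f)=-\frac1{2\pi\imath p}\oint_\Gamma f(w(z))\frac{w'(z)}{w(z)}\kappa(z)\,dz.\tag{1}$$

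Outside the model of [1], the contour must be specified. Let $\Omega=\mathbb C\setminus(-\infty,0]$, and let $\Gamma\subset\Omega$ be a Jordan contour, symmetric about the real axis, that surrounds the zeros and poles of $\Psi\circ\kappa$. We call $\Gamma$ *admissible* if $w$ is one-to-one on and outside $\Gamma$, and $f$ extends holomorphically on and inside $w(\Gamma)$. These conditions make $w$ a valid change of variable.

For the square root, no contour is needed. Write $\sqrt w=\sqrt z/\sqrt{\Psi\circ\kappa}$, with the denominator holomorphic outside $\Gamma$ and equal to $1$ at infinity. Integration by parts gives $p\hat D(\sqrt\cdot)=\frac1{\pi\imath}\oint\sqrt w\,\kappa'\,dz$. The integrand is $O(|z|^{-3/2})$, so $\Gamma$ can be collapsed onto the negative axis. This turns $p\hat D(\sqrt\cdot)$ into
$$\hat F=\frac2\pi\int_0^n\sqrt{\frac{\hat T(u)}{\Psi(u)}}\,du=\frac2\pi\int_0^\infty g(\hat k(\sigma^2))\,d\sigma,\qquad g(x)=\int_0^x\frac{du}{\sqrt{\Psi(u)}}.\tag{2}$$
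Here $\hat T$ is the inverse of $\hat k:(0,\infty)\to(0,{\rm rank}\,\hat C_1\hat C_2)$, extended by zero. It is a reparametrization of the $S$-transform, as in [13].

The rank is at most $n$, so (2) makes sense for every $p$ and every sample, and we take it as the definition of $\hat F$. For $n_1=n_2>p$ it equals $2n\sum_j(\sqrt{\lambda_j}-\sqrt{\xi_j})$, the formula of [1, Theorem 2], where the $\xi_j$ solve $\kappa(\xi)=n$.

Replacing $\Psi$ by $1$ gives the plug-in estimate $\hat F_0=\sum_i\sqrt{\lambda_i}$, so $\hat F\ge\hat F_0$. Our objective is to bound $\hat F$ from above by $F$.

The following assumption is needed only for general $f$.

**Assumption 2 (Growth Rates).** As $p\to\infty$, $p/n_a\to c_a\in(0,1)$ and $\mathbb E\|x_1^{(a)}\|^4=O(p^2)$. A fixed compact subset of $(0,\infty)$ contains the eigenvalues of $C_a$ and, with probability tending to one, those of $\hat C_a$.

## III. Main Results

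Let $k(t)=\mathbb E\hat k(t)$ and $r=k(0+)\le\min\{p,n\}$. We discard the trivial case $r=0$. Let $T$ be the inverse of $k$, with $T(r)=0$, and set
$$\omega(u)=\frac{T(u)}{\Psi(u)},\qquad L(s)=\log\det\Big(I+\frac{C_1C_2}s\Big).$$
Since $k(t)\le{\rm tr}(C_1C_2)/t$, both $\log\omega$ and $\sqrt\omega$ are integrable at $0$. The key technical result is the following.

**Theorem 1.** *Under Assumption 1:*

*(i) For all $u\in[0,r)$ and $s>0$,*
$$\int_0^u\log\frac{\omega(x)}s\,dx\le L(s)-\log\Psi(u).$$

*(ii) Whenever $n-k(t)\ge4\sqrt n$,*
$$t\frac{d}{dt}\log\frac t{\Psi(k(t))}\ge\frac{n-k(t)}{8n}.$$
*In particular, $\omega$ is decreasing on $(0,\min\{r,n-4\sqrt n\})$.*

Part (i) is a log-majorization inequality, and part (ii) is what allows it to be integrated. Fix $0<b\le\min\{r,n-4\sqrt n\}$. By (ii), the set $\{u\in(0,b):\omega(u)>s\}$ is an interval $(0,u_s)$, and (i) gives
$$\int_0^b\log_+\frac{\omega(u)}s\,du\le L(s)-\log\Psi(u_s).\tag{3}$$
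Part (ii) is false for arbitrary spectra. If $p=n_1=n_2$ and all $\lambda_i$ were equal to $1$, one would have $\omega(u)=n^2/(u(n-u))$. It is i.i.d. sampling that rules this out.

*Proof of (i).* Expand a $j\times j$ minor of $\sum_ix_i^{(a)}x_i^{(a)\sf T}$ by multilinearity in its columns. Terms that use an observation twice vanish. By independence, each remaining term has as its mean the corresponding minor of $C_a$. In terms of exterior powers,
$$\mathbb E\wedge^j\hat C_a=\rho_{a,j}\wedge^jC_a,\qquad\rho_{a,j}=\prod_{i=0}^{j-1}\Big(1-\frac i{n_a}\Big).$$
Jensen's inequality and the independence of the two samples yield
$$\ell(t):=\mathbb E\log\det\Big(I+\frac{\hat C_1\hat C_2}t\Big)\le\log\sum_{j=0}^p\rho_{1,j}\rho_{2,j}\,t^{-j}\,{\rm tr}\wedge^j(C_1C_2).\tag{4}$$
Discarding negative terms and comparing a decreasing sum with an integral,
$$\log\frac{\rho_{a,j}}{(1-u/n_a)^j}\le\sum_{0\le i\le u}\log\frac{n_a-i}{n_a-u}\le\log\frac{n_a}{n_a-u}+\int_0^u\log\frac{n_a-x}{n_a-u}\,dx .$$
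At $t=s\Psi(u)$, (4) therefore gives
$$\ell(t)\le L(s)-\log\Psi(u)+\int_0^u\log\frac{\Psi(x)}{\Psi(u)}\,dx .$$
On the other hand,
$$\ell(t)=\int_t^\infty k(t')\frac{dt'}{t'}=\int_0^r\log_+\frac{T(x)}t\,dx\ge\int_0^u\log\frac{T(x)}{s\Psi(u)}\,dx .$$
Combining the last two displays proves (i). ∎

*Proof of (ii).* By symmetry, assume $n_1=n$. Let $K=X_1^{\sf T}X_2/\sqrt{n_1n_2t}$. Its rows $y_1^{\sf T},\dots,y_n^{\sf T}$ are i.i.d. given $X_2$. Put
$$P=(I+KK^{\sf T})^{-1},\qquad Q=(I+K^{\sf T}K)^{-1},\qquad m_a=n_a-k(t),$$
$$v=-tk'(t)=\mathbb E\,{\rm tr}(K^{\sf T}KQ^2).$$
Then $\mathbb E\,{\rm tr}P=m_1$, and
$$\alpha:=\mathbb E\,{\rm tr}P^2=m_1-v\ \le\ \beta:=\mathbb E\,{\rm tr}Q^2=m_2-v .$$
The left side of (ii) equals
$$1-\frac v{m_1}-\frac v{m_2}=\frac{\alpha\beta-v^2}{m_1m_2}.\tag{5}$$

We leave two rows out. Let $R=(I+\sum_{i\ge3}y_iy_i^{\sf T})^{-1}$, let $q_{ij}=y_i^{\sf T}Ry_j$ for $i,j\le2$, and let
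$$B=\mathbb E\Big[\frac{y_1y_1^{\sf T}}{(1+q_{11})^2}\,\Big|\,X_2,y_3,\dots,y_n\Big].$$
By Schur's formula, the leading $2\times2$ block of $P$ is the inverse of $I_2+(q_{ij})$. Since $y_1,y_2$ are conditionally i.i.d.,
$$\mathbb EP_{12}^2\ge\mathbb E\frac{q_{12}^2}{(1+q_{11})^2(1+q_{22})^2}=\mathbb E\,{\rm tr}(BRBR).$$
Exchangeability and Jensen's inequality give
$$n(n-1)\mathbb EP_{12}^2=\alpha-n\mathbb EP_{11}^2\le\alpha-m_1^2/n .$$

Let $v_-$ be the value of $v$ when $y_2$ is set to zero. The Sherman–Morrison formula gives $v_-=(n-1)\mathbb E\,{\rm tr}(BR^2)$. The functions $x/(1+x)^2$ and $1/(1+x)^2$ have total variations $1/2$ and $1$ on $[0,\infty)$. Eigenvalue interlacing therefore gives $|v-v_-|\le1/2$ and $\mathbb E\,{\rm tr}R^2\le\beta+2$. The Cauchy–Schwarz inequality, applied to $R^{1/2}BR^{1/2}$ and $R$, now yields
$$v_-^2\le(n-1)^2\,\mathbb E\,{\rm tr}(BRBR)\;\mathbb E\,{\rm tr}R^2\le\Big(\alpha-\frac{m_1^2}n\Big)(\beta+2).\tag{6}$$

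We use (6) twice. First, it gives $v\le\beta+3/2$, so $m_2\le2\beta+3/2$. As $m_2\ge4$, this implies $\beta\ge m_2/4$. Second, since $v^2-v\le v_-^2$, it gives
$$\alpha\beta-v^2\ge\frac{\beta m_1^2}n-2\alpha-v\ge\frac{m_2m_1^2}{4n}-2m_1 .$$
So (5) is at least $\frac{m_1}{4n}-\frac2{m_2}$. This is at least $\frac{m_1}{8n}$, because $m_1m_2\ge16n$. ∎

We can now bound the estimator itself.

**Theorem 2.** *Let $M=\max\{n-p,8\sqrt n\}$ and $\varepsilon=600/M$. Under Assumption 1, for all $p,n_1,n_2$,*
$$\mathbb E\hat F\le(1+\varepsilon)F .$$

The constant is not optimized. In the regime of [1], $\varepsilon=O(1/n)$, and this order cannot be improved. Indeed, if $n_1=n_2$ and every observation is a random sign times a fixed unit vector, then $F=1$ and $\hat F=2n(1-\sqrt{1-1/n})\ge1+\frac1{4n}$. Nor can the correction $\hat F-\hat F_0$ be multiplied by a constant larger than one, since by [1] it is asymptotically exact for Gaussian data.

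*Proof.* We use Chebyshev's integral inequality: the average of the product of two oppositely monotone functions is at most the product of their averages. We also use
$$\int_0^\infty\log\Big(1+\frac x{\sigma^2}\Big)d\sigma=\pi\sqrt x,\qquad\int_0^\infty\log_+\frac x{\sigma^2}\,d\sigma=2\sqrt x,\tag{7}$$
and the following bounds for $0\le x\le u<n$:
$$g'(x)\le g'(u)\le g'(x)\frac{n-x}{n-u},\qquad g''(u)\le\frac{g'(u)}{n-u}.\tag{8}$$

*Step 1: deterministic bounds.* Pad the nonzero $\lambda_i$ with zeros to obtain $n$ numbers. Then $(n-\hat k(t))/t=\sum_{i\le n}(\lambda_i+t)^{-1}$ decreases in $t$, so $\hat T(u)/(n-u)$ is nonincreasing in $u$.

Since $g'(u)\le n/(n-u)$, Chebyshev's inequality for the measure $\sqrt{n-u}\,du$ gives $\hat F\le3\hat F_0$. By (4), $\ell\le L$, so (7) gives $\mathbb E\hat F_0\le F$. This proves the theorem for $n<256$, where $\varepsilon>2$. Assume from now on that $n\ge256$.

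The function $(n-u)\hat T(u)/\Psi(u)$ is also nonincreasing. Moreover, $(n-u)^{-1/2}$ has the same integral over $[n-\sqrt n,n]$ as over $[n-4\sqrt n,n-\sqrt n]$. The first interval thus contributes no more than the second to the $u$-integral in (2). Hence
$$\hat F\le\frac2\pi\int_0^\infty\tilde g(\hat k(\sigma^2))\,d\sigma,\tag{9}$$
where $\tilde g(0)=0$ and $\tilde g'$ equals $g'$ up to $n-4\sqrt n$, equals $2g'$ from there to $n-\sqrt n$, and vanishes afterwards. By (8), for $x\le n-8\sqrt n$,
$$\tilde g(n)\le g(x)+2g'(x)(n-x)\log\frac{n-x}{\sqrt n}.\tag{10}$$

*Step 2: the mean spectrum.* Let $b=\min\{r,n-M\}$ and $J=\frac2\pi\int_0^b\sqrt{\omega(u)}\,du$. Put $s=\sigma^2$ in (3) and integrate against $d\sigma/\pi$. By (7) and Fubini's theorem,
$$J\le F+\frac1\pi\int_0^b\sqrt{\omega(u)}\Big(\frac1{n_1-u}+\frac1{n_2-u}\Big)du\le F+\frac JM .\tag{11}$$

*Step 3: fluctuations.* Fix $t$, drop it from the notation, and keep $K,Q,y_i$ from the previous proof. Setting $y_i=0$ changes $Q$ into a matrix $Q_i\preceq I$, and lowers $\hat k$ by
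$$\frac{y_i^{\sf T}Q_i^2y_i}{1+y_i^{\sf T}Q_iy_i}\le y_i^{\sf T}Qy_i\le1 .$$
Also $\sum_iy_i^{\sf T}Qy_i=\hat k$. The same holds for the columns of $K$, so the squared decrements over both samples sum to at most $2\hat k$.

The Efron–Stein inequality states that ${\rm Var}\,Z\le\sum_i\mathbb E(Z-Z_i)^2$ whenever $Z_i$ does not depend on the $i$-th independent variable. It gives ${\rm Var}\,\hat k\le2k$. For $Z=(\hat k-k)_+^2$, each decrement is multiplied by at most $2(\hat k-k)_+$, so ${\rm Var}\,Z\le8n\,\mathbb EZ$. Therefore
$$\mathbb E(\hat k-k)_+^4\le4k^2+16nk\le20nk .$$

Suppose that $m=n-k\ge8\sqrt n$. Use Taylor's formula and (8) when $\hat k\le k+m/2$, and (10) otherwise. This gives
$$\tilde g(\hat k)\le g(k)+g'(k)\Big[(\hat k-k)+\frac2m(\hat k-k)^2+2m\log\frac m{\sqrt n}\;\mathbf 1_{\hat k>k+m/2}\Big].$$
The last event has probability at most $320nk/m^4$, and $640\,y^{-2}\log y\le21$ for $y\ge8$. Thus
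$$\mathbb E\tilde g(\hat k)\le g(k)+25\phi(k),\qquad\phi(u)=\frac{ug'(u)}{n-u}.\tag{12}$$

*Step 4: integration.* In (9), use (12) for $\sigma^2>T(b)$, and use (10) with $x=b$ for $0<\sigma^2\le T(b)$. The second range is empty unless $b<r$, in which case $M=8\sqrt n$ and $b=n-M\ge n/2$. We obtain
$$\mathbb E\hat F\le J+\frac{50}\pi\int_0^b\sqrt{T(u)}\,\phi'(u)\,du+\frac4\pi M\log8\,\sqrt{\omega(b)}\;\mathbf 1_{b<r}.$$

By (8), $\sqrt T\phi'\le2n\sqrt\omega/(n-u)^2$. The average of $2n/(n-u)^2$ over $(0,b)$ is $2/(n-b)\le2/M$. Since $\omega$ decreases, Chebyshev's inequality bounds the second term by $50J/M$.

If $b<r$, then $\frac2\pi\sqrt{\omega(b)}\le J/b\le128J/M^2$, so the third term is at most $533J/M$. With (11) and $M\ge128$,
$$\mathbb E\hat F\le\frac{M+583}{M-1}F\le\Big(1+\frac{600}M\Big)F.\qquad∎$$

Since $\hat F\ge\hat F_0$ and $2F\le{\rm tr}(C_1+C_2)$, the announced result follows.

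**Corollary 1 (No Overcorrection).** *Under Assumption 1, the estimate $\hat D_W={\rm tr}(\hat C_1+\hat C_2)-2\hat F$ never exceeds the plug-in estimate, and*
$$\mathbb E\hat D_W\ge D_W-\varepsilon\,{\rm tr}(C_1+C_2).$$

**Remark 1 (Unknown Means, Known Reference).** Suppose the data have unknown means and covariances $C_a$. Centering at the sample mean $\bar x_a$ rather than at the true mean decreases $\hat C_a$ in the semidefinite order, and so decreases $\hat F$. With the normalization $1/n_a$, the statistic $\|\bar x_1-\bar x_2\|^2+{\rm tr}(\hat C_1+\hat C_2)$ is exactly unbiased for its population value. Corollary 1 therefore holds for the full Fréchet distance, mean term included. It also holds when $C_1$ is known, by letting $n_1\to\infty$ and applying Fatou's lemma.

We turn to general $f$. A function $h$ on $(0,\infty)$ is *operator monotone* if $0\prec A\preceq B$ implies $h(A)\preceq h(B)$ in every dimension. For $h\in C^1$, Loewner's theorem [14, Chapter V] gives two equivalent conditions. The first is that all matrices of divided differences $(h[\tau_j,\tau_l])_{j,l}$ are positive semidefinite. The second is that
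$$h(x)=\alpha_0+\beta_0x+\int_{[0,\infty)}\Big(\frac1{1+s}-\frac1{x+s}\Big)\Lambda(ds),\tag{13}$$
with $\alpha_0\in\mathbb R$, $\beta_0\ge0$, and a positive measure $\Lambda$ that integrates $(1+s)^{-2}$.

Let $\mathcal H$ be the space of holomorphic functions on $\Omega$, with locally uniform convergence.

**Theorem 3.** *Under Assumption 2, with probability tending to one, there is a contour admissible for every $f\in\mathcal H$, and the value of (1) for such $f$ does not depend on the admissible contour chosen. Moreover, for $f$ real analytic on $(0,\infty)$:*

*(i) If $-f'$ is operator monotone, then $f\in\mathcal H$ and $(\hat D(f)-D(f))_+\to0$ in probability, in every model satisfying Assumptions 1 and 2.*

*(ii) Otherwise, there are such a model, a fixed contour and $\delta>0$ for which, with probability tending to one, the contour is admissible and $\hat D(f)\ge D(f)+\delta$. One sample can be taken Gaussian, and the other a mixture of two centered Gaussians.*

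*Finally:*

*(iii) In a model satisfying Assumptions 1 and 2, if $\hat D(\sqrt\cdot)$ is consistent in probability, then so is $\hat D(f)$ for every $f\in\mathcal H$.*

Applying (ii) to $\pm f$ shows that only affine functions can be estimated consistently in all models. By (iii), any failure of consistency in $\mathcal H$ already shows in the Wasserstein distance.

*Proof.* The map $w$ sends $[-\infty,0]$ onto itself, so $w(\Gamma)\subset\Omega$ for admissible $\Gamma$. Changing variables in (1),
$$\hat D(f)=-\frac1{2\pi\imath p}\oint_{w(\Gamma)}f(\zeta)\,\kappa(w^{-1}(\zeta))\frac{d\zeta}\zeta .$$
For polynomial $f$, the residues at $0$ and $\infty$ determine this integral. Polynomials are dense in $\mathcal H$ by Runge's theorem, so the value is independent of $\Gamma$. Residues outside the contour also give
$$\hat D(1)=1,\qquad\hat D(x)=\frac1p{\rm tr}\,\hat C_1\hat C_2,\qquad\hat D\Big(\frac x{x+s}\Big)=\frac1p\kappa(w^{-1}(-s)).\tag{14}$$

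*Existence of a contour.* It suffices to argue along a subsequence of an arbitrary subsequence. We may thus assume that the spectral measure of $C_1C_2$ converges to some $\nu$, and that the mean spectral measure of $\hat C_1\hat C_2$ converges to some $\mu$.

Since ${\rm Var}\,\hat k(t)\le2p$, we may further assume that, almost surely, the $\lambda_i$ eventually lie in a compact interval $\mathcal I\subset(0,\infty)$ and $\hat k(t)/p$ converges for all rational $t>0$. By Vitali's theorem,
$$\frac{\kappa(z)}p\to\kappa_\infty(z)=\int\frac{\lambda}{\lambda-z}\,\mu(d\lambda)$$
locally uniformly on the Riemann sphere minus $\mathcal I$. The zeros of $\Psi\circ\kappa$ lie in $[(1-p/n)\min\lambda_i,\max\lambda_i]$. After enlarging $\mathcal I$, the map $w$ therefore converges off $\mathcal I$ to a map $w_\infty$.

Passing to the limit in Theorem 1(ii) gives
$$\frac{zw_\infty'(z)}{w_\infty(z)}\ge\frac{1-\max_ac_a}8\qquad(z<0).$$
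Also $w_\infty'(0)>0$, and $w_\infty(z)\sim z$ at infinity. So $w_\infty$ is one-to-one on the compact arc $[-\infty,0]$ and locally one-to-one near each of its points. It is therefore one-to-one on a neighborhood of the arc. By Hurwitz's theorem, the same is eventually true of $w$ on a smaller, closed, symmetric Jordan neighborhood. The boundary of that neighborhood is admissible for all $f\in\mathcal H$.

On this fixed contour, $\hat D(f)\to\hat D_\infty(f)$, where $\hat D_\infty$ is a continuous linear form on $\mathcal H$. Put $\Delta(f)=\hat D_\infty(f)-\int f\,d\nu$.

*Proof of (i).* For symmetric $A$ independent of $X_a$, the conditional variance of $\frac1p{\rm tr}(A\hat C_a)$ is $O(\|A\|^2/n_a)$. Taking $(a,A)=(1,\hat C_2)$ and then $(2,C_1)$, we see from (14) that $\Delta$ vanishes on affine functions.

Take $b=r$ in (3), which is allowed for large $p$. Then $u_s=k(t)$, where $t$ solves $t/\Psi(k(t))=s$. The increasing maps $t\mapsto t/\Psi(k(t))$ converge to the strictly increasing map $t\mapsto-w_\infty(-t)$. Hence
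$$\frac{u_s}p\to\kappa_\infty(w_\infty^{-1}(-s))=\hat D_\infty\Big(\frac x{x+s}\Big).$$
Let $h_s(x)=\log(1+x/s)=\int_s^\infty\frac x{x+s'}\frac{ds'}{s'}$, an integral that converges in $\mathcal H$. By Fatou's lemma and (3),
$$\hat D_\infty(h_s)\le\liminf\frac1p\int_s^\infty u_{s'}\frac{ds'}{s'}=\liminf\frac1p\int_0^r\log_+\frac{\omega(u)}s\,du\le\int h_s\,d\nu .$$
Thus $\Delta(h_s)\le0$.

By continuity, $\Delta(\log(x+s))\le0$ for all $s\ge0$. Also $\Delta(-x^2)\le0$, because $s^2(h_s(x)-x/s)\to-x^2/2$ in $\mathcal H$ as $s\to\infty$. Integrating (13) for $h=-f'$ shows that $f$ is an affine function plus
$$-\frac{\beta_0x^2}2+\int\Big(\log\frac{x+s}{1+s}-\frac{x-1}{1+s}\Big)\Lambda(ds),$$
with convergence in $\mathcal H$. So $\Delta(f)\le0$.

*Proof of (iii).* By (7), $\pi\Delta(\sqrt\cdot)=\int_0^\infty\Delta(h_{\sigma^2})\,d\sigma$. The integrand is continuous and nonpositive. If the integral vanishes, then $\Delta(h_s)=0$ for all $s$. Expanding in powers of $1/s$ shows that $\Delta$ vanishes on polynomials, and hence on $\mathcal H$.

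*Proof of (ii).* By Loewner's theorem there are $\tau_1,\dots,\tau_d>0$ and real $\theta_1,\dots,\theta_d$ with
$$\Theta:=\sum_{j,l}\theta_j\theta_l\,f'[\tau_j,\tau_l]>0 .$$
Rescale so that $|\theta_j|<\tau_j$. Let $C_\pm$ be diagonal with entries $\tau_j\pm\theta_j$, each repeated $p/d$ times. Take
$$x_i^{(1)}\sim\tfrac12\mathcal N(0,C_+)+\tfrac12\mathcal N(0,C_-),\qquad x_i^{(2)}\sim\mathcal N(0,I),\qquad c_1=c,\quad c_2=c^4,$$
for a small fixed $c$. The bounds below hold with probability tending to one, with constants independent of $c$.

The standard bound for sub-Gaussian samples [15, Theorem 4.6.1] gives $\|\hat C_a-C_a\|=O(\sqrt{c_a})$, so Assumption 2 holds. Fix a thin ellipse $\Gamma$ around the $\tau_j$, in the right half-plane, with $f$ holomorphic on and inside it. Outside a slightly smaller ellipse, $w(z)-z$ and its derivative are $O(c)$. So $\Gamma$ is admissible for small $c$.

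Let $\Phi'(z)=f(z)/z$ and $\kappa_0(z)=\frac1d\sum_j\frac{\tau_j}{\tau_j-z}$. Near $\Gamma$, we have $\kappa/p=\kappa_0+O(\sqrt c)$ and $\Phi(w)=\Phi(z)+cf(z)\kappa_0(z)+O(c^{3/2})$. Integrating (1) by parts,
$$\hat D(f)=\frac1{2\pi\imath p}\oint_\Gamma\Phi(w)\kappa'\,dz=\frac1p\sum_if(\lambda_i)-\frac c{2d^2}\sum_{j,l}\tau_j\tau_lf'[\tau_j,\tau_l]+O(c^{3/2}).\tag{15}$$

Let $H=\hat C_1-C_1$, with blocks $H_{jl}$ of size $p/d$. The $\lambda_i$ are within $O(c^2)$ of the eigenvalues of $C_1+H$. Expanding the resolvent on $\Gamma$ to second order,
$$\frac1p\sum_if(\lambda_i)=D(f)+\frac1p{\rm tr}(f'(C_1)H)+\frac1{2p}\sum_{j,l}f'[\tau_j,\tau_l]\|H_{jl}\|_F^2+O(c^{3/2}).\tag{16}$$
The linear term tends to zero by the variance bound used in (i).

Write $H_{jl}=\frac1{n_1}\sum_iZ_i$, with $Z_i$ i.i.d. and centered. The variables $\|Z_i\|_F^2/p^2$ have bounded variance, and their mean tends to $(\tau_j\tau_l+\theta_j\theta_l)/d^2$. The variable $\langle Z_1,Z_2\rangle$ is a doubly centered product of two inner products between blocks of independent observations, so its second moment is $O(p^2)$. Distinct cross terms are uncorrelated. Thus, in probability,
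$$\frac1p\|H_{jl}\|_F^2\to\frac c{d^2}(\tau_j\tau_l+\theta_j\theta_l).$$
Combining this with (15) and (16),
$$\hat D(f)-D(f)=\frac{c\,\Theta}{2d^2}+O(c^{3/2})+o_P(1),\tag{17}$$
which proves (ii) for small $c$. ∎

## IV. Examples and Applications

### A. Corrections that do overshoot

Theorem 3(i) covers $x^\alpha$ for $0<\alpha\le1$, $\log x$, $-x\log x$, and $-x^\alpha$ for $1\le\alpha\le2$.

It does not cover $f(x)=x/(1+x)$, although this function is operator concave and its plug-in estimate always has nonpositive bias. For this $f$, the choice $\tau=(1,3)$, $\theta=(\frac12,-\frac32)$ gives $\Theta=1/128$ in (17). The choice $\theta=(\frac12,0)$ gives $\Theta<0$. The error of the corrected resolvent trace can thus have either sign.

Extrapolation can overshoot even for the square root. Let both samples be uniform on the $2p$ signed coordinate vectors of length $\sqrt p$, so that $C_1=C_2=I$ and $D_W=0$. Let $n_1=n_2=n$ with $p/n\to c$, and let $N$ be Poisson with mean $1/c$. Both sample covariances are diagonal, and
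$$\frac1p\mathbb E\hat F_0\to\big(\mathbb E\sqrt{cN}\big)^2=1-\frac c4-\frac{3c^2}{32}+O(c^3),$$
by Taylor expansion of the square root at $1$.

The two-point version of the extrapolation in [9] is twice the plug-in distance minus the plug-in distance on half of each sample. Its mean, divided by $p$, tends to $-\frac38c^2+O(c^3)$. For small $c$ it therefore overcorrects by an amount of order $p$, whereas Corollary 1 gives $\mathbb E\hat D_W\ge-O(1)$.

### B. Application to confidence bounds

For bounded data, such as normalized embeddings, Theorem 2 yields a computable guarantee.

**Theorem 4.** *Under Assumption 1, suppose that $\|x_i^{(a)}\|\le1$ and $p<n$, and let $\gamma=n/(n-p)$. For $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$D_W\le\hat D_W+2\varepsilon+(4\gamma+1)\sqrt{\frac{\log(2/\delta)}n}.$$

*Proof.* We use [16, Theorem 6.7]. If $Z$ is a function of independent variables, $Z_i$ is its infimum over the $i$-th variable, and $\sum_i(Z-Z_i)^2\le V$ for a constant $V$, then $\mathbb P(Z>\mathbb EZ+x)\le e^{-x^2/(2V)}$.

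For $Z=\hat F$, the infimum is reached by setting the observation to zero. Since $g'\le\gamma$ on $[0,p]$, the resulting decrement is at most $\gamma$ times that of $\hat F_0$.

Now $\hat F_0$ is the nuclear norm of $Y=X_1^{\sf T}X_2/\sqrt{n_1n_2}$. Write $\hat F_0={\rm tr}(U^{\sf T}Y)$ with $\|U\|\le1$, and let $u_i^{\sf T}$ be the rows of $U$. Setting $x_i^{(1)}=0$ lowers $\hat F_0$ by at most $\|X_2u_i\|/\sqrt{n_1n_2}$, and $\sum_i\|X_2u_i\|^2\le\|X_2\|_F^2\le n_2$. The second sample is treated in the same way, so we can take $V=2\gamma^2/n$.

Put $x=\sqrt{\log(2/\delta)/n}$. Since $F\le1$, Theorem 2 gives $\hat F\le F+\varepsilon+2\gamma x$, except with probability $\delta/2$. Hoeffding's inequality gives ${\rm tr}(C_1+C_2)\le{\rm tr}(\hat C_1+\hat C_2)+x$, except with probability $\delta/2$. The claim follows. ∎

## V. Concluding Remarks

The Marchenko–Pastur model is what makes the estimator of [1] exact, but the sign of its asymptotic error follows from i.i.d. sampling alone. The guarantee is one-sided. A small corrected distance can be trusted for any bounded data with $p/n$ away from one, while a large one may still contain bias.

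Two questions are left open. We do not know whether the remainder $O(n^{-1/2})$ in Theorem 2 is sharp when $p$ is close to or above $n$. Also, the argument does not extend as it stands to functionals of $C_1^{-1}C_2$, such as the Fisher distance, because the minors of $\hat C_1^{-1}$ have no distribution-free mean.

## References

[1] M. Tiomoko and R. Couillet, "Random matrix-improved estimation of the Wasserstein distance between two centered Gaussian distributions," arXiv:1903.03447, 2019.

[2] X. Mestre, "Improved estimation of eigenvalues and eigenvectors of covariance matrices using their sample estimates," *IEEE Trans. Inf. Theory*, 2008.

[3] Z. Bai and W. Zhou, "Large sample covariance matrices without independence structures in columns," *Statistica Sinica*, 2008.

[4] P. Yaskov, "The necessary and sufficient conditions in the Marchenko–Pastur theorem," arXiv:1511.02711, 2015.

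[5] F. Benaych-Georges and R. Couillet, "Spectral analysis of the Gram matrix of mixture models," *ESAIM: Probab. Stat.*, 2016.

[6] Z. Chen, J. Li, K. Tian and Y. Zhu, "Sample-optimal estimation of the Fréchet inception distance," arXiv:2610.07114, 2026.

[7] L. Odunlami, "Unbiased estimation of the Fréchet inception distance between Gaussian feature distributions," arXiv:2612.19971, 2026.

[8] M. Bińkowski, D. J. Sutherland, M. Arbel and A. Gretton, "Demystifying MMD GANs," *ICLR*, 2018.

[9] M. J. Chong and D. Forsyth, "Effectively unbiased FID and Inception Score and where to find them," *CVPR*, 2020.

[10] X. Xie, "Radial Marchenko–Pastur laws: projection characterizations and rigidity," arXiv:2609.08328, 2026.

[11] H. R. van der Vaart, "A note on Wilks' internal scatter," *Ann. Math. Statist.*, 1965.

[12] A. Marcus, D. Spielman and N. Srivastava, "Interlacing families II: Mixed characteristic polynomials and the Kadison–Singer problem," *Ann. of Math.*, 2015.

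[13] U. Haagerup and S. Möller, "The law of large numbers for the free multiplicative convolution," in *Operator Algebra and Dynamics*, Springer, 2013.

[14] R. Bhatia, *Matrix Analysis*, Springer, 1997.

[15] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.

[16] S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities*, Oxford University Press, 2013.
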